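# A SHORT PROOF OF CONDITION-NUMBER-FREE CONVERGENCE OF MUON FOR MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that exact-polar Muon, with any fixed momentum $\mu<1$, solves symmetric matrix factorization in logarithmically many iterations, independently of the condition number. We give a short, self-contained proof of the whole theorem. Reading the scalar dynamics backward in time shows that momentum can point the wrong way only near a solution, after which convergence is a one-step induction. For undercomplete factors, the first iterate has an exact block form, and continuity finishes the proof. A three-line inequality for polar factors then recovers the polynomial initialization scale without differentiating the polar map. The argument also improves the momentum dependence of the iteration count from $(1-\mu)^{-4}$ to $(1-\mu)^{-1}$.

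## 1 INTRODUCTION

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of a momentum buffer. Since all active singular directions move at the same speed, one expects the method to be insensitive to ill-conditioning. Anonymous (2026) proved this for symmetric matrix factorization, with arbitrary fixed momentum and every admissible factor width. That proof rests on twenty lemmas. This paper proves the same theorem with three, and obtains its quantitative initialization condition with three more.

### 1.1 THE MUON ALGORITHM AND PRIOR THEORY

Given an objective $f$, momentum $\mu\in[0,1)$ and stepsizes $\eta_t>0$, Muon starts from $B_{-1}=0$ and iterates

$$B_t=\mu B_{t-1}+\nabla f(U_t),\qquad U_{t+1}=U_t-\eta_t\,\mathsf{msign}(B_t).\tag{1}$$

The map $\mathsf{msign}(Z)=Z(Z^\top Z)^{\dagger/2}$ replaces each nonzero singular value by one.

Ma et al. (2026) established condition-number-free convergence for matrix factorization at $\mu=0$, by decoupling (1) into scalar sequences and using randomized geometric stepsizes. Theorem 1 of Anonymous (2026) covers every $\mu<1$. We know of no other proof for positive momentum.

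Two difficulties account for the length of that proof. First, a scalar buffer can disagree in sign with the current gradient, and the resulting excursions must be controlled uniformly over the target spectrum. Second, an undercomplete factor is only approximately aligned with the target, and $\mathsf{msign}$ is discontinuous.

### 1.2 THIS PAPER: A DIRECT ANALYSIS

We keep the algorithm, initializations and stepsize schedules of Anonymous (2026), and replace the treatment of both difficulties.

- *Momentum.* A buffer with the wrong sign had the wrong sign earlier too, which determines the recent path. Comparing values of a cubic along that path gives a contradiction unless the iterate is near a target root. No excursion analysis is needed.
- *Alignment.* The first undercomplete step splits exactly into two orthogonal blocks. Its limit under vanishing initialization is explicit and aligned, so Theorem 1 needs no perturbation bound.
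- *Initialization scale.* The variational characterization of $\mathsf{msign}$ gives a weighted inequality valid for perturbations of any size. This yields the polynomial scale in Theorem 2.

| paper | momentum | admissible decay $\rho$ | iterations | undercomplete scale |
|---|---|---|---|---|
| Ma et al. (2026) | $\mu=0$ | $1-\rho\le 1/3$ | $\log\frac1\varepsilon$ | sufficiently small |
| Anonymous (2026) | $0<\mu<1$ | $1-\rho\le\gamma_\mu<10^{-5}(1-\mu)^4$ | $(1-\mu)^{-4}\log\frac1\varepsilon$ | $\kappa^{-1/2}\,\mathrm{poly}(\varepsilon)$ |
| this work | $0<\mu<1$ | $1-\rho\le(1-\mu)/60$ | $(1-\mu)^{-1}\log\frac1\varepsilon$ | $\kappa^{-1/2}\,\mathrm{poly}(\varepsilon)$ |

Table 1: Guarantees covering both width regimes, for a target of unit norm. Iteration orders use the fastest admissible decay. The bound on $\gamma_\mu$ follows from Equations (26) and (51) of Anonymous (2026). At $\mu=0$, the last two papers both allow every $\rho\in[2/3,1)$.

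Appendix A records the origin of the ideas that we reuse.

### 1.3 NOTATION

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The set $\mathcal O_{d\times k}$ consists of the $d\times k$ matrices with orthonormal columns, and $\mathsf{sign}(0)=0$.

## 2 MAIN RESULTS

Let $M^\star\in\mathbb R^{d\times d}$ be positive semidefinite of rank $r\ge1$. Write $M^\star=V^\star\Lambda^\star V^{\star\top}$ with $V^\star\in\mathcal O_{d\times r}$ and eigenvalues $\lambda^\star_{\max}=\lambda_1^\star\ge\dots\ge\lambda_r^\star>0$, and put $\kappa=\lambda_1^\star/\lambda_r^\star$. For $U\in\mathbb R^{d\times k}$ with $k\ge r$, we run (1) on

$$f(U)=\tfrac14\|UU^\top-M^\star\|_{\mathrm F}^2,\qquad \nabla f(U)=(UU^\top-M^\star)U .$$

### 2.1 CONVERGENCE GUARANTEES FOR MUON

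Set $\underline\rho_0=2/3$, and $\underline\rho_\mu=1-(1-\mu)/60$ for $0<\mu<1$. The stepsizes are $\eta_t=C_th_t\sqrt{\lambda^\star_{\max}}$, where the amplitudes $C_t$ are i.i.d. $\mathsf{Unif}[1,2]$ and independent of the initialization. For $0<\varepsilon<\lambda^\star_{\max}$, define

$$T_\varepsilon=1+\left\lceil\frac{\log(40\lambda^\star_{\max}/\varepsilon)}{\log(1/\rho)}\right\rceil\le 2+\frac{\log(40\lambda^\star_{\max}/\varepsilon)}{1-\rho}.\tag{2}$$

**Theorem 1.** *Let $\mu\in[0,1)$, $\rho\in[\underline\rho_\mu,1)$ and $U_0=\alpha O$.*

*(a) Wide regime ($k\ge d$). Take $h_t=2(1-\rho)\rho^t$, any $O$ with $OO^\top=I_d$, and any $0<\alpha\le\sqrt{\lambda^\star_{\max}}$. Almost surely,*

$$\|U_tU_t^\top-M^\star\|\le8\lambda^\star_{\max}\rho^t\qquad\text{for all }t\ge0 .$$

*In particular, for every $0<\varepsilon<\lambda^\star_{\max}$ the error is at most $\varepsilon$ from time $T_\varepsilon$ onward.*

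*(b) Undercomplete regime ($r\le k<d$). Take $h_0=1$, $h_t=4(1-\rho)\rho^{t-1}$ for $t\ge1$, and $O\sim\mathsf{Unif}(\mathcal O_{d\times k})$. For every $0<\varepsilon<\lambda^\star_{\max}$ there is $\alpha_\varepsilon>0$ such that each deterministic $\alpha\in(0,\alpha_\varepsilon]$ gives*

$$\mathbb P\big(\|U_tU_t^\top-M^\star\|\le\varepsilon\ \text{ for all }t\ge T_\varepsilon\big)\ge0.99 .$$

This is Theorem 1 of Anonymous (2026), with absolute constants and a larger range of $\rho$. Appendix B of that paper also shows that $\alpha_\varepsilon$ may be polynomial in $\varepsilon$, with an exponent independent of $\kappa$. The next theorem recovers this.

**Theorem 2.** *In Theorem 1(b) one may take*

$$\alpha_\varepsilon=c\,\sqrt{\lambda^\star_{\max}/\kappa}\;\big(\varepsilon/\lambda^\star_{\max}\big)^{q},$$

*where $c=c(d,r,k,\rho)>0$ and $q=q(k,\rho)=O_\rho(\log 2k)$.*

### 2.2 COMPARISON WITH THE EARLIER PROOF

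For $\mu>0$, Anonymous (2026, Lemmas 2–7) bounds the difference between the normalized buffer and the gradient. This confines sign errors to bands around the target roots and around zero. Relay, renewal and capture arguments then handle travel between the bands. Our Lemma 1 shows that there is no band at zero, so the induction used without momentum applies directly.

For $k<d$, the earlier proof builds an aligned frame from a truncated SVD, polar perturbation bounds, a completion of partial isometries and Gaussian singular-value estimates (its Lemmas 9, 25 and 29–32). The identity in our Lemma 3 replaces that construction.

The earlier stability analysis uses the differential of the polar map, its Taylor remainder, a separate event bounding all buffers away from zero, and a quadratic bootstrap. Theorem 1 needs only continuity. For Theorem 2, our Lemmas 4 and 5 give a linear error recursion directly.

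### 2.3 INTUITION

An aligned coordinate has gradient $(u^2-a^2)u$ and target roots $\pm a$. Suppose it is moving away from its nearest root. The current gradient opposes this motion, so the motion must be inherited from the previous step. Traced backward, the coordinate therefore heads straight toward that root, and in particular leaves the neighborhood of zero.

If the root is far away, the path contains a stretch of about $1/(1-\mu)$ steps that avoids all three zeros of the gradient. Older gradients exceed those on this stretch by too little to overcome their discount. The buffer at the end of the stretch thus has the correct sign, which is a contradiction.

## 3 DISCUSSION

Momentum changes the zero-momentum analysis in a single place: it creates a band, about $1/(1-\mu)$ steps wide, around each target root in which a step may be wasted. The condition number enters only through the first undercomplete step, which is why it affects $\alpha_\varepsilon$ but not $T_\varepsilon$.

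Anonymous (2026) also proves lower bounds, results on in-context learning, and a separate refinement with one shared amplitude. These are not part of its Theorem 1, and we do not revisit them. Our proof does not decide whether the undercomplete initialization can be chosen independently of $\varepsilon$.

## A ADDITIONAL RELATED WORK

The scalar decoupling and the random amplitudes appear in Ma et al. (2026). From Anonymous (2026) we take the nearest-root induction at $\mu=0$, the comparison with an aligned trajectory whose buffer is reset, and the use of the remaining step length after $T_\varepsilon$. Its Lemma 5 uses the fact that gradients reinforce a correctly signed buffer; the first step of our Lemma 1 applies this fact backward in time. The plan of Appendix C, which combines spectrum-dependent weights with anti-concentration of a cubic in the latest amplitude, is also from that paper.

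Lemma 4 is a weighted form of quadratic growth for the Procrustes problem. Versions of that property appear in Alimisis & Vandereycken (2024, Proposition 4) and Li (2026). Deriving a perturbation bound from such growth follows the variational $\sin\Theta$ argument of Vu & Lei (2013). Inequality (4) below is the elementary root comparison behind Cartan- and Remez-type estimates.

Geometric stepsizes for normalized methods are classical (Goffin, 1977). For two-factor models, Rhee et al. (2026) give a short annealing argument for aligned, momentum-free iterates near a solution, and Kang et al. (2026) study the continuous-time flow. The proofs below invoke no result from any of these papers.

## B ANALYSIS FOR MATRIX FACTORIZATION (PROOF OF THEOREM 1)

**Proof route.** Section B.1 reduces aligned trajectories to a scalar recursion, and Section B.2 proves its convergence. Sections B.3 and B.4 deduce parts (a) and (b).

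By rescaling, assume $\lambda^\star_{\max}=1$ from now on. Put $a_i=\sqrt{\lambda_i^\star}$ for $i\le r$ and $a_i=0$ for $i>r$, and let $g_a(u)=(u^2-a^2)u$.

### B.1 ALIGNED TRAJECTORIES

Let $n=\min\{d,k\}$, and let $V\in\mathcal O_{d\times n}$ and $R\in\mathcal O_{k\times n}$ satisfy $M^\star=V\mathsf{diag}\{a_i^2\}V^\top$. Then

$$\nabla f(V\mathsf{diag}\{u_i\}R^\top)=V\mathsf{diag}\{g_{a_i}(u_i)\}R^\top,\qquad \mathsf{msign}(V\mathsf{diag}\{b_i\}R^\top)=V\mathsf{diag}\{\mathsf{sign}(b_i)\}R^\top .$$

Hence an iterate and a buffer that are diagonal in the frames $(V,R)$ remain so. Their $i$-th coordinates follow, with $a=a_i$,

$$b_t=\mu b_{t-1}+g_a(u_t),\qquad u_{t+1}=u_t-\eta_t\,\mathsf{sign}(b_t).\tag{3}$$

### B.2 SCALAR CONVERGENCE WITH MOMENTUM

In this subsection, consider (3) with $a\ge0$, $b_{-1}=0$ and $\eta_t=C_th_t$, where $h_t=(1-\rho)E\rho^t$ for some $E>0$. Let $D_t=\big||u_t|-a\big|$ be the distance from $u_t$ to $\{\pm a\}$.

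We use one fact about a cubic $p$. If $x$ is at distance at least $\delta>0$ from all complex roots of $p$, then comparing the three linear factors gives

$$|p(y)|\le\big(1+|y-x|/\delta\big)^3\,|p(x)|\qquad\text{for all }y.\tag{4}$$

For $\mu>0$, set $m=\lceil5/(1-\mu)\rceil\le6/(1-\mu)$. The assumption $\rho\ge\underline\rho_\mu$ and Bernoulli's inequality give

$$m(1-\rho)\le\tfrac1{10},\qquad\rho^{-m}\le\tfrac{10}9,\qquad\mu^m\le e^{-5}<\tfrac1{128}.\tag{5}$$

**Lemma 1** (Wrong signs occur only near a target root). *Let $\mu>0$. If $u_t\ne0$ and $D_t>6mh_t$, then $b_t\,g_a(u_t)>0$.*

*Proof.* Put $\delta=mh_t$. By (5), for every $j\ge1$,

$$h_t\le\eta_\ell\le2(10/9)^jh_t\qquad\text{whenever }\max\{0,t-jm\}\le\ell<t.\tag{6}$$

Since (3) is odd, assume $u_t>0$. Let $I$ be whichever of $(0,a)$ and $(a,\infty)$ contains $u_t$. On $I$, the function $g_a$ has the constant sign $\sigma=\mathsf{sign}(u_t-a)$. Suppose for contradiction that $\sigma b_t\le0$.

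*Step 1: trace the path backward.* If $u_s\in I$ and $\sigma b_s\le0$, then

$$\mu\,\sigma b_{s-1}=\sigma b_s-|g_a(u_s)|<0 .$$

Thus $s\ge1$, $\sigma b_{s-1}<0$, and $u_{s-1}=u_s-\sigma\eta_{s-1}$, which is a move toward $a$. By (6), up to $2m$ such moves from time $t$ have total length at most $4(10/9)^2\delta<5\delta$. As $|u_t-a|>6\delta$, the path stays in $I$, at distance more than $\delta$ from $a$, and the implication can be applied $2m$ times. In particular, $t\ge2m$ and

$$\sigma b_{t-m}<0.\tag{7}$$

Let $J=\{t-2m+1,\dots,t-m\}$. For $s\in J$ we also have $u_s\ge\delta$. This is clear if $I=(a,\infty)$. If $I=(0,a)$, it holds because $u_s-u_t$ is a sum of at least $m$ stepsizes, each at least $h_t$. So $u_s$ lies in $I$, at distance at least $\delta$ from all three roots of $g_a$.

*Step 2: the times in $J$ determine the sign of the buffer.* Let $s\in J$ and $1\le j\le s/m$. By (6), $|u_{s-jm}-u_s|\le2j(10/9)^{j+2}\delta$. Moreover $1+2j(10/9)^{j+2}\le4^j$, since the left side is below $3.75$ at $j=1$ and grows by a factor less than $4$ with each increment of $j$. Hence (4) and (5) give

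$$\mu^{jm}|g_a(u_{s-jm})|\le(64\mu^m)^j|g_a(u_s)|<2^{-j}|g_a(u_s)| .$$

Now unroll the buffer and group the times by their residue modulo $m$:

$$b_{t-m}=\sum_{s\in J}\mu^{t-m-s}\Big(g_a(u_s)+\sum_{1\le j\le s/m}\mu^{jm}g_a(u_{s-jm})\Big).$$

Each bracket has the sign of its first term, which is $\sigma$. This contradicts (7). □

**Lemma 2** (Geometric envelope). *Let $\mu\in[0,1)$. If $u_0\ne0$ is independent of the amplitudes and $D_0\le E$, then almost surely $D_t\le E\rho^t$ for all $t\ge0$.*

*Proof.* Given the past, $u_{t+1}$ either equals $u_t$ or has an atomless law. So almost surely $u_t\neq0$ for all $t$. Suppose $D_t\le E\rho^t$.

If $b_tg_a(u_t)>0$, the step points toward the nearest target root. Since $\rho\ge2/3$,

$$D_{t+1}\le|D_t-\eta_t|\le\max\{E\rho^t-h_t,\ 2h_t\}=E\rho^{t+1}.$$

Now let $b_tg_a(u_t)\le0$. For $\mu=0$ this means $b_t=g_a(u_t)=0$, so $D_{t+1}=D_t=0$. For $\mu>0$, Lemma 1 and (5) give

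$$D_{t+1}\le(6m+2)h_t\le8m(1-\rho)E\rho^t\le0.8\,E\rho^t\le E\rho^{t+1}.\qquad\square$$

### B.3 THE WIDE REGIME

Let $V\in\mathcal O_{d\times d}$ be an ordered eigenbasis of $M^\star$, and put $R=O^\top V\in\mathcal O_{k\times d}$. Then $U_0=V(\alpha I_d)R^\top$ is aligned, and $|\alpha-a_i|\le1$. Apply Lemma 2 with $E=2$ to each coordinate. Almost surely, for all $t\ge0$,

$$\|U_tU_t^\top-M^\star\|=\max_i|u_{i,t}^2-a_i^2|\le2\rho^t(2+2\rho^t)\le8\rho^t .$$

This proves part (a). □

### B.4 THE UNDERCOMPLETE REGIME

The matrix $V^{\star\top}O$ has rank $r$ almost surely, as one sees by writing $O=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. Take the polar decomposition

$$\Lambda^\star V^{\star\top}O=HR_1^\top,\qquad H\in\mathbb R^{r\times r},\quad H\succ0,\quad R_1\in\mathcal O_{k\times r}.$$

Complete $R_1$ to $R=[R_1,\ R_2]\in\mathcal O_{k\times k}$, and set $V=[V^\star,\ -OR_2]$. The second blocks are empty when $k=r$.

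**Lemma 3** (Exact first step). *We have $V\in\mathcal O_{d\times k}$, $M^\star=V\mathsf{diag}\{a_i^2\}V^\top$, and*

$$U_1-\eta_0VR^\top=\alpha O+\eta_0\big(\mathsf{msign}(V^\star H-\alpha^2OR_1)-\mathsf{msign}(V^\star H)\big)R_1^\top.\tag{8}$$

*Proof.* From $R_1^\top R_2=0$ we get $V^{\star\top}OR_2=0$, which gives the first two claims. Next, $B_0=-\alpha(M^\star-\alpha^2I)O$, so

$$-B_0R/\alpha=\big[\,V^\star H-\alpha^2OR_1,\ \ -\alpha^2OR_2\,\big].$$

The two blocks have orthogonal ranges. The Gram matrix is therefore block diagonal, and $\mathsf{msign}$ acts on each block separately:

$$-\mathsf{msign}(B_0)R=\big[\,\mathsf{msign}(V^\star H-\alpha^2OR_1),\ \ -OR_2\,\big].$$

Substitute this into $U_1=\alpha O-\eta_0\,\mathsf{msign}(B_0)$ and use $\mathsf{msign}(V^\star H)=V^\star$. □

**The reference trajectory.** Run (1) from time one with the same stepsizes, starting at $\bar U_1=\eta_0VR^\top$ and $\bar B_0=0$. This trajectory does not depend on $\alpha$. By Section B.1,

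$$\bar U_t=V\mathsf{diag}\{u_{i,t}\}R^\top,\qquad\bar B_t=V\mathsf{diag}\{b_{i,t}\}R^\top,\qquad u_{i,1}=C_0\in[1,2].$$

Lemma 2, shifted by one time step and with $E=4$, gives almost surely

$$\big||u_{i,t}|-a_i\big|\le4\rho^{t-1}\qquad(i\le k,\ t\ge1).\tag{9}$$

Put $u_{i,0}=0$. If $t=1$, or if $t\ge2$ and $b_{i,t-1}\ne0$, then

$$b_{i,t}=\mu b_{i,t-1}+g_{a_i}(u_{i,t-1}\pm h_{t-1}C_{t-1}).\tag{10}$$

Given $C_0,\dots,C_{t-2}$, this is a cubic in $C_{t-1}$, so it is almost surely nonzero. By induction, almost surely every $\bar B_t$ with $t\ge1$ has full column rank.

**Closeness at one time suffices.** Write $T=T_\varepsilon$, so that $\rho^{T-1}\le\varepsilon/40$, and suppose

$$\|U_T-\bar U_T\|\le\rho^{T-1}.\tag{11}$$

By (9), $\bar U_T$ is within $4\rho^{T-1}$ of an exact factor $U^\star=V\mathsf{diag}\{\pm a_i\}R^\top$ of $M^\star$, and $\|U^\star\|=1$. The steps from time $T$ onward have total spectral norm at most $\sum_{s\ge T}\eta_s\le8\rho^{T-1}$. Thus, for all $t\ge T$, we have $\|U_t-U^\star\|\le13\varepsilon/40<1$ and

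$$\|U_tU_t^\top-M^\star\|\le\|U_t-U^\star\|\big(2+\|U_t-U^\star\|\big)\le\varepsilon .$$

**Passing to the limit.** Fix $O$ and the amplitudes outside the null sets above, and let $\alpha\downarrow0$. The map $\mathsf{msign}$ is continuous at every matrix of full column rank, near which it equals $Z(Z^\top Z)^{-1/2}$. Hence (8) gives $U_1\to\bar U_1$, and clearly $B_0\to0=\bar B_0$.

If $(U_t,B_{t-1})\to(\bar U_t,\bar B_{t-1})$, then $B_t\to\bar B_t$. Since $\bar B_t$ has full column rank, $U_{t+1}\to\bar U_{t+1}$ as well. By induction, $U_T\to\bar U_T$ almost surely, and hence in probability. So (11) holds with probability at least $0.99$ for every sufficiently small deterministic $\alpha$. This proves part (b) and completes the proof of Theorem 1. □

## C POLYNOMIAL INITIALIZATION SCALE (PROOF OF THEOREM 2)

**Proof route.** We quantify the limit in Section B.4 and keep its notation. Sections C.1 and C.2 bound the growth of the error in one step in terms of

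$$K_t=\max_{i\le k}\frac{\rho^t(a_i+\rho^t)^2}{|b_{i,t}|},\qquad t\ge1.$$

Section C.3 bounds $\mathbb E\log(1+K_t)$, and Section C.4 applies Markov's inequality. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\rho$. In particular, $h_t\asymp\rho^t$ for all $t\ge0$.

### C.1 A GLOBAL INEQUALITY FOR POLAR FACTORS

**Lemma 4** (Weighted polar perturbation). *Let $\bar B\in\mathbb R^{d\times k}$, $k\le d$, be diagonal with nonzero diagonal entries $b_1,\dots,b_k$, and put $b_i=0$ for $i>k$. For every $B\in\mathbb R^{d\times k}$, the difference $\Delta=\mathsf{msign}(B)-\mathsf{msign}(\bar B)$ satisfies*

$$\sum_{i,j}(|b_i|+|b_j|)\Delta_{ij}^2\le4\langle B-\bar B,\Delta\rangle.\tag{12}$$

*Consequently, for any $\bar B$ of full column rank,*

$$\|\mathsf{msign}(B)-\mathsf{msign}(\bar B)\|_{\mathrm F}\le4\|B-\bar B\|_{\mathrm F}/\sigma_{\min}(\bar B).\tag{13}$$

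*Proof.* Put $P=\mathsf{msign}(B)$ and $s_i=\mathsf{sign}(b_i)$. Every row and column of $P$ has norm at most one. So for $i\le k$, row $i$ and column $i$ of $\Delta$ each have squared norm at most $2(1-s_iP_{ii})$. The left side of (12) is therefore at most

$$4\sum_{i\le k}|b_i|(1-s_iP_{ii})=-4\langle\bar B,\Delta\rangle .$$

Also $\langle B,\Delta\rangle\ge0$, because $P$ maximizes $\langle B,\cdot\rangle$ on the spectral-norm unit ball. This proves (12). For (13), pass to the singular bases of $\bar B$ and apply Cauchy–Schwarz. □

### C.2 ONE-STEP STABILITY

The recursion (1) commutes with orthogonal changes of basis. We may thus assume that $M^\star=\mathsf{diag}\{a_1^2,\dots,a_d^2\}$ and that $\bar U_t,\bar B_t$ are diagonal $d\times k$ matrices. Set $u_{i,t}=b_{i,t}=0$ for $i>k$. Define weights and a pair of dual norms by

$$w_{ij,t}=\max\{a_i,a_j\}+\rho^t,\qquad\|X\|_t^2=\sum_{i,j}w_{ij,t}^2X_{ij}^2,\qquad\|Z\|_{t,*}^2=\sum_{i,j}w_{ij,t}^{-2}Z_{ij}^2 .$$

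The weights are deterministic and symmetric in $i,j$. They satisfy $\rho^t\le w_{ij,t}\le2$ and $\rho\,w_{ij,t}\le w_{ij,t+1}\le w_{ij,t}$. We measure the error by

$$e_t=\|U_t-\bar U_t\|_t+\|B_{t-1}-\bar B_{t-1}\|_{t,*}.$$

**Lemma 5** (Linear error recursion). *There is $A=A(\rho)\ge1$ such that, almost surely, for every $t\ge1$,*

$$e_t\le\rho^{3t}\quad\Longrightarrow\quad e_{t+1}\le A(1+K_t)\,e_t .$$

*Proof.* Put $X=U_t-\bar U_t$, so that $\|X\|_{\mathrm F}\le\rho^{-t}e_t\le1$. Expand $\nabla f(U_t)-\nabla f(\bar U_t)=L+N$, where $L$ is linear in $X$ and $N$ collects the quadratic and cubic terms. Explicitly,

$$L_{ij}=(u_{i,t}^2+u_{j,t}^2-a_i^2)X_{ij}+u_{i,t}u_{j,t}X_{ji},$$

with the last term absent for $i>k$. By (9), both coefficients are $\lesssim w_{ij,t}^2$ in modulus, so $\|L\|_{t,*}\lesssim\|X\|_t$. Since $\|\bar U_t\|\le5$,

$$\|N\|_{t,*}\lesssim\rho^{-t}\|X\|_{\mathrm F}^2\le\rho^{-3t}e_t^2\le e_t .$$

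Thus $Z=B_t-\bar B_t=\mu(B_{t-1}-\bar B_{t-1})+L+N$ obeys $\|Z\|_{t,*}\lesssim e_t$.

For an entry $(i,j)$, let $\ell=\min\{i,j\}\le k$. Then $w_{ij,t}=a_\ell+\rho^t$, so $\rho^tw_{ij,t}^2\le K_t|b_{\ell,t}|\le K_t(|b_{i,t}|+|b_{j,t}|)$. With $\Delta=\mathsf{msign}(B_t)-\mathsf{msign}(\bar B_t)$, inequality (12) gives

$$\rho^t\|\Delta\|_t^2\le4K_t\langle Z,\Delta\rangle\le4K_t\|Z\|_{t,*}\|\Delta\|_t .$$

Hence $\eta_t\|\Delta\|_t\lesssim K_te_t$. The claim follows from $e_{t+1}\le\|X\|_t+\eta_t\|\Delta\|_t+\rho^{-1}\|Z\|_{t,*}$. □

### C.3 A LOGARITHMIC MOMENT BOUND

**Lemma 6** (Reference buffers are rarely small). *For every $t\ge1$, $\mathbb E\log(1+K_t)\lesssim\log2k$.*

*Proof.* Condition on $C_0,\dots,C_{t-2}$. By (10), $b_{i,t}=p_i(C_{t-1})$ for a cubic $p_i$. Put $x=u_{i,t-1}$ and $h=h_{t-1}$. The linear and leading coefficients of $p_i$ have moduli $h|3x^2-a_i^2|$ and $h^3$.

Let $\tau=4\rho^{t-2}$. We have $a_i\le|x|+\tau$, by (9) for $t\ge2$ and trivially for $t=1$. Therefore $3a_i^2\le6x^2+6\tau^2$, that is, $a_i^2\le2(3x^2-a_i^2)+6\tau^2$. All norms on polynomials of degree at most three are equivalent, and $h\asymp\tau\asymp\rho^t$. It follows that

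$$\max_{[1,2]}|p_i|\gtrsim h\big(|3x^2-a_i^2|+h^2\big)\gtrsim\rho^t(a_i+\rho^t)^2 .$$

Let $\delta$ be the distance from $C_{t-1}$ to the at most $3k$ complex roots of $p_1,\dots,p_k$. By (4), $K_t\lesssim(1+1/\delta)^3$. Since $\mathbb P(\delta<y)\le6ky$,

$$\mathbb E\max\{0,\log(1/\delta)\}\le\int_0^\infty\min\{1,6ke^{-s}\}\,\mathrm ds=1+\log6k .$$

These two bounds prove the lemma. □

### C.4 CHOICE OF THE INITIALIZATION SCALE

Apply Markov's inequality to the nonnegative sum $\sum_{t=1}^{T-1}\log\big(A(1+K_t)\big)$. By Lemma 6, there is $q=q(k,\rho)$ with $3\le q\lesssim\log2k$ such that, with probability at least $0.995$,

$$\prod_{t=1}^{T-1}A(1+K_t)\le\rho^{-(q-3)T}.\tag{14}$$

Suppose that (14) holds and $e_1\le\rho^{qT}$. Induction with Lemma 5 gives $e_t\le\rho^{3T}$ for $1\le t\le T$. Hence $\|U_T-\bar U_T\|\le\rho^{-T}e_T\le\rho^{2T}$, which implies (11).

It remains to bound $e_1$. The variable $\sigma_r(V^{\star\top}O)$ is almost surely positive, and by rotation invariance its law depends only on $(d,r,k)$. So it is at least some $s_0=s_0(d,r,k)>0$ with probability at least $0.995$. On this event, $\sigma_{\min}(H)\ge s_0/\kappa$. For $\alpha\le1$, Equations (8) and (13) and the formula for $B_0$ then give

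$$\|U_1-\bar U_1\|_{\mathrm F}\le\sqrt k\,\big(\alpha+8\kappa\alpha^2/s_0\big),\qquad\|B_0\|_{\mathrm F}\le\sqrt k\,\alpha .$$

If $\alpha\le c\,\kappa^{-1/2}\varepsilon^q$ with $c\le1$, it follows that $e_1\lesssim c\sqrt k\,(1+1/s_0)\,\varepsilon^q$. On the other hand, (2) gives $\rho^{qT}\ge(\rho^2/40)^q\varepsilon^q$. A sufficiently small $c=c(d,r,k,\rho)$ therefore ensures $e_1\le\rho^{qT}$.

The two events hold together with probability at least $0.99$. On their intersection (11) holds, so the error is at most $\varepsilon$ for all $t\ge T_\varepsilon$. Undoing the normalization $\lambda^\star_{\max}=1$ proves Theorem 2. □
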